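# The Price of Automatic Positivity in Regression based Kernel Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression based kernel metric learning (RKML) returns a positive semi-definite (PSD) metric without projecting onto the PSD cone. We ask what this convenience costs in accuracy. We consider fixed images and $m$ independent tags, each attached to at most $\nu$ images in expectation. We measure the squared error of the learned training similarities, in the worst case over an RKHS ball.

For every bounded, nondegenerate kernel, RKML is optimal up to constants among all linear maps that preserve positivity. For incoherent kernels it is optimal among all averages of PSD terms computed one tag at a time, linear or not. If moreover the eigenvalues have order $j^{-\beta}$ with $\beta\ge2$, the best of these methods loses a factor of order $\max(1,m/\nu)^{\beta/(\beta+1)}$ against the minimax risk.

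For the same kernels and bounded $\nu$, we determine the optimal risk of averaging arbitrary PSD estimates from batches of $B$ tags, with $B$ at least polylogarithmic in $m$. It has order $m^{-\beta/(\beta+1)}+B^{-(2\beta+1)/(2\beta+3)}$. For $\beta=2$, only about $m^{1/15}$ batches can be averaged without loss.

## 1. Introduction

Search based annotation labels an image with the tags of its neighbors, so it depends on a good metric. A learned metric must be PSD, and enforcing this usually requires eigendecompositions. Feng, Jin and Jain [1] observed that regression makes this step unnecessary. Their RKML algorithm multiplies the PSD matrix of tag similarities by the same matrix on both sides, so its output is PSD automatically.

This has a side effect. The diagonal of the similarity matrix contains the variance of the tags, and RKML carries that variance into the metric. Deleting the diagonal removes the bias but destroys positivity. *Is the bias a defect of RKML, or must every automatically positive method pay it?*

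In this paper, we answer the question in a model of independent binary tags, under the assumptions of Section 3. First, we show that no positivity-preserving linear map improves on RKML by more than a constant. For incoherent kernels, neither does any nonlinear method that treats the tags separately. Secondly, we locate the threshold. Automatic positivity is free when the vocabulary is no larger than the number of images per tag. For incoherent kernels with polynomial spectra, it has a polynomial cost beyond that point. Finally, for those kernels and rare tags, we determine how many tags must be pooled before positivity is enforced, and give a closed-form estimator that attains the optimal rate.

## 2. Related Work

**Covariance Estimation** If each tag is viewed as a noisy curve, RKML is a sandwich smoother [2] of a sample covariance. The diagonal bias of such smoothers, and its removal by deleting the diagonal, are well known [3, 4]. Cai and Yuan [5] showed that covariances of RKHS curves can be estimated at the univariate rate up to a logarithm. Wong and Zhang [6] introduced PSD estimation with a trace penalty in this setting, and the estimator of Section 3.3 is a closed-form variant of theirs. Gupta and Sriperumbudur [7] restore positivity by a final projection. These works analyze particular estimators or the unrestricted minimax risk. We bound the risk of whole classes of estimators that are positive by construction.

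**Positivity and Bias** Positive linear approximation operators saturate [8], and estimators of quantum states that are always PSD must be biased [9]. Derumigny and Schmidt-Hieber [10] give general lower bounds on the bias–variance tradeoff. We know of no earlier sharp rates for the cost of positivity in the present problem. Our tag-by-tag bound is a weighted version of the van Trees argument [11]. The idea of under-regularizing each batch before averaging comes from divide-and-conquer regression [12].

## 3. Kernel Metric Learning by Positive Rules

Let $\mathbf x_1,\dots,\mathbf x_n$ be fixed images, and let $\kappa$ be a kernel with $\kappa(\mathbf x,\mathbf x)\le1$ and kernel matrix $K$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=K/n$, with $\lambda_j=0$ for $j>n$. Let $P_r$ project onto the top $r$ eigenvectors.

As in [1], each tag has a prediction function in the RKHS. We take
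$$g_k\in\mathcal G=\{g:\|g\|_{\mathcal H_\kappa}\le1,\ g(\mathbf x_i)\ge0\text{ for all }i\},$$
and observe independent assignments
$$y_{i,k}\sim\mathrm{Bernoulli}(\pi g_k(\mathbf x_i)),\qquad i\le n,\ k\le m,$$
where $\pi\le1/2$. Then $\nu=n\pi$ bounds the expected number of images per tag, and $m\pi$ bounds the expected number of tags per image. Throughout, we assume $\nu\ge1$ and $1\le m\pi\le n$.

### 3.1. Positive Rules

Write $\mathbf g=(g(\mathbf x_i))_i/\sqrt n$ and $\mathbf z_k=(y_{i,k})_i/(\pi\sqrt n)$, so that $\mathrm E\mathbf z_k=\mathbf g_k$. The observed and noise-free similarity matrices are
$$S=\frac1m\sum_k\mathbf z_k\mathbf z_k^\top,\qquad F=\frac1m\sum_k\mathbf g_k\mathbf g_k^\top .$$
Up to scale, $S$ is the inner-product similarity analyzed in [1]. The risk of an estimator is
$$\mathcal R(\widehat F)=\sup_{g_1,\dots,g_m\in\mathcal G}\mathrm E\|\widehat F-F\|_F^2 .$$
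RKML takes $A=K_r^\dagger SK_r^\dagger$, where $K_r=P_rK$, and fits $\widehat F=KAK=P_rSP_r$. We compare it with two classes of rules. Both may depend arbitrarily on the images, the kernel and $\pi$.

A *positive linear rule* is $\widehat F=\Psi(S)$, where $\Psi$ is linear and maps PSD matrices to PSD matrices. This class contains RKML, its Nyström versions with fixed landmarks, and its variants with any other spectral filter of $K$.

A *positive rule with batch size $B$* splits the tags into $L=m/B$ fixed batches of size $B$, with assignment matrices $Y_1,\dots,Y_L$. It returns
$$\widehat F=\frac1L\sum_{\ell=1}^LQ_\ell(Y_\ell),\tag{1}$$
where the $Q_\ell$ are arbitrary PSD-valued functions. When $B=1$ we call the rule *tagwise*. Tagwise rules include all positive linear rules and RKML with log-entropy weights. They also include every similarity $\frac1m\sum_k\hat{\mathbf g}_k\hat{\mathbf g}_k^\top$ built from separately trained tag predictors.

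### 3.2. Theoretical Guarantee of RKML

We use the following assumptions.

**A1** (nondegeneracy): For some $b\in(0,1/2]$, we have $\lambda_2\ge b$, and some $g_0$ with $\|g_0\|_{\mathcal H_\kappa}\le1/2$ satisfies $g_0(\mathbf x_i)\ge b$ for all $i$.

**A2** (incoherence): $(P_r)_{ii}\le\mu r/n$ for all $i,r\le n$.

**A3** (polynomial spectrum): $c_0j^{-\beta}\le\lambda_j\le C_0j^{-\beta}$ for $j\le n$, with $\beta\ge2$.

For an RBF kernel on bounded features, $g_0=\kappa(\mathbf x_1,\cdot)/2$ serves in **A1**. All three assumptions hold for periodic Sobolev kernels of order at least one on equally spaced points of a circle. Constants $c,C$, and those in $\asymp$, depend only on the constants in the assumptions in force.

For $N\ge1$, define the critical rank and its rate by
$$r(N)=\min\{r\ge1:\lambda_{r+1}\le r/N\},\qquad\psi(N)=r(N)/N .$$

**Theorem 1** *Assume **A1**, and let $N_*=\nu\min(\nu,m)$.*

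*(i) Every estimator has risk at least $c\,\psi(\nu m)$.*

*(ii) RKML with rank $r(N_*)$ has risk at most $C\psi(N_*)$.*

*(iii) Every positive linear rule has risk at least $c\,\psi(N_*)$.*

*(iv) Under **A2**, every tagwise rule has risk at least $c\,\psi(N_*)$.*

All proofs are in the supplementary material below.

**Remark** RKML is therefore minimax optimal when $m\le\nu$. Beyond that point, more tags do not improve the optimal rate of these rules. In particular, when $\nu$ is bounded, their risk stays bounded away from zero however large $m$ is.

### 3.3. Pooling Tags before Projection

Let $S_\ell$ be the average of $\mathbf z_k\mathbf z_k^\top$ over batch $\ell$. Let $\mathrm{off}(\cdot)$ set the diagonal to zero, and let $(\cdot)_+$ be the projection onto the PSD cone. We use (1) with
$$Q_\ell=\big(P_r[\mathrm{off}(S_\ell)-\eta\Sigma^{-1}]P_r\big)_+ .\tag{2}$$
Given the kernel eigenvectors, the projection is one $r\times r$ eigendecomposition per batch. Put
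$$\gamma=\frac{\beta}{\beta+1},\qquad\gamma'=\frac{2\beta+1}{2\beta+3}>\gamma .$$

**Theorem 2** *Assume **A2**, **A3** and $B\ge\nu$. Let $\eta=\max\{(\nu m)^{-\gamma},(\nu B)^{-\gamma'}\}$ and $r=\lfloor\eta^{-1/\beta}\rfloor$. Then rule (2) has risk at most $C\eta$.*

For rare tags, no other choice of the $Q_\ell$ has a better rate.

**Theorem 3** *Assume **A1**–**A3**, $\nu\le\nu_0$ and $B\ge(\ln m)^{2\beta+3}$. Then every positive rule with batch size $B$ has risk at least $cB^{-\gamma'}$, where $c$ also depends on $\nu_0$.*

**Remark** The polynomial losses in Theorems 1 and 3 come from positivity and not from averaging. Write $\mathrm{off}(S)$ in the eigenbasis of $\Sigma$ and keep the entries with $jl\le R$. This rule is an average of indefinite one-tag terms. Under **A3** its squared bias is at most $C(R^{-\beta}+R/n^2)$. By (5) below, its variance is at most $CR\ln(2R)/(\nu m)$. As in [5], it therefore attains $(\nu m)^{-\gamma}$ up to a logarithm.

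## 4. Comparison of the Rules

Under **A3**, $\psi(N)\asymp N^{-\gamma}$ for $1\le N\le n^2$. Since $\nu m\le n^2$, the theorems give Table 1.

| Class | Optimal risk | Attained by |
|---|---|---|
| All estimators | $(\nu m)^{-\gamma}$ | RKML if $m\le\nu$, otherwise (2) with $B=m$ |
| Positive linear or tagwise rules | $(\nu\min(\nu,m))^{-\gamma}$ | RKML |
| Positive rules with $B\ge\max\{\nu,(\ln m)^{2\beta+3}\}$, for bounded $\nu$ | $m^{-\gamma}+B^{-\gamma'}$ | (2) |

Table 1. Optimal risks up to constants, under **A1**–**A3**.

In the range of the last row, the minimax rate is attainable exactly when
$$L=O\big(m^{1/((\beta+1)(2\beta+1))}\big).$$

The three datasets of [1] have vocabularies of 268, 291 and 1,000 tags, with 363, 386 and 5,976 images per tag on average. All three lie on the side $m\le\nu$. Before pruning, the Flickr vocabulary had over 700,000 mostly rare keywords, which is far on the other side. This comparison is only suggestive, because real tags are dependent and our constants are unspecified. We report no experiments.

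## 5. Conclusions and Future Work

In the independent-tag model, RKML is rate-optimal among positive linear rules and, for incoherent kernels, among all tagwise rules. Under **A1**–**A3**, automatic positivity is free exactly when $m=O(\nu)$. For rare tags, positivity should be enforced only after very large batches have been pooled.

Our results concern training similarities and do not bound annotation precision. The latent semantic analysis step of [1] couples all tags, so it is not a tagwise rule. The sharp rate for intermediate batch sizes with growing $\nu$ remains open.

# Supplementary Material

## A. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_4$ for the Schatten 4-norm, and $|y|$ for the number of ones in a tag column $y$. The constants $c,C$ never depend on the small constant $\epsilon$ chosen in each lower bound.

**Approximation.** For $g\in\mathcal G$ we have $\mathbf g=\Sigma^{1/2}h$ with $\|h\|\le1$. Hence $\|\mathbf g\|\le1$ and $\|(I-P_r)\mathbf g\|^2\le\lambda_{r+1}$. Since $\|P_r\mathbf g\mathbf g^\top P_r-\mathbf g\mathbf g^\top\|_F^2=\|\mathbf g\|^4-\|P_r\mathbf g\|^4$, convexity gives
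$$\|P_rFP_r-F\|_F^2\le2\lambda_{r+1}.\tag{3}$$

**Noise.** The vector $\xi=\mathbf z-\mathbf g$ has independent centered entries, with $\mathrm E|\xi_i|^q\le\pi(\pi\sqrt n)^{-q}$ for $q\ge2$. In particular $\mathrm E\xi_i^2\le1/\nu$. For unit vectors $a,a'$,
$$\mathrm E\big(a^\top\mathrm{off}(\xi\xi^\top)a'\big)^2\le\nu^{-2}\sum_{i<j}(a_ia_j'+a_ja_i')^2\le2/\nu^2.\tag{4}$$
Also $a^\top\mathrm{off}(\mathbf g\xi^\top)a'=\sum_i\xi_ia_i'\sum_{j\ne i}a_j\mathbf g_j$ has variance at most $1/\nu$. Therefore
$$\mathrm{Var}\big(a^\top\mathrm{off}(\mathbf z\mathbf z^\top)a'\big)\le C/\nu.\tag{5}$$

We use Rosenthal's inequality in the form of [13]. For independent centered Hilbert-valued variables $\zeta_k$ and $q\ge2$,
$$\Big\|\sum_k\zeta_k\Big\|_{L^q}\le C\sqrt q\Big(\sum_k\mathrm E\|\zeta_k\|^2\Big)^{1/2}+Cq\Big(\sum_k\mathrm E\|\zeta_k\|^q\Big)^{1/q},\tag{6}$$
where $C$ is absolute.

**Critical rank.** Since $\sum_j\lambda_j\le1$, we have $r(N)\le2\sqrt N$. Put $d(N)=\max\{1,r(N)-1\}$. By minimality of $r(N)$, or by $\lambda_2\ge b$ when $r(N)=1$,
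$$d(N)\ge r(N)/2,\qquad\lambda_{d(N)+1}\ge b\,d(N)/N.\tag{7}$$

**Test functions.** Let $u=\mathbf g_0/\|\mathbf g_0\|$, and note that $\|\mathbf g_0\|\ge b$. For $d<n$, choose orthonormal columns $V=(v_1,\dots,v_d)$ in the range of $P_{d+1}$, orthogonal to $u$. Suppose that
$$\|\theta\|^2\le b^2\lambda_{d+1}/4.\tag{8}$$
Then $V\theta$ represents a function of RKHS norm at most $b/2$. So $\mathbf g_0+V\theta$ represents some $g_\theta\in\mathcal G$, with norm at most $3/4$ and values in $[b/2,3/4]$ on the images. Its tag probabilities $p_i=\pi g_\theta(\mathbf x_i)$ are affine in $\theta$, and under **A2**
$$\|\nabla p_i\|^2=\pi^2n\|V^\top e_i\|^2\le2\mu\pi^2d.\tag{9}$$

**Reduction to one batch.** Let a rule (1) have risk $\delta^2$. Give every batch the same $B$ prediction functions, and evaluate the PSD function $Q=\frac1L\sum_\ell Q_\ell$ on a single batch. Its mean is $\mathrm E\widehat F$. Its variance is at most the average variance of the $Q_\ell$, which is $L$ times the variance of $\widehat F$. Thus
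$$\|\mathrm EQ-F\|_F\le\delta,\qquad\mathrm E\|Q-\mathrm EQ\|_F^2\le L\delta^2.\tag{10}$$

## B. Proof of Theorem 1

**Part (i).** Let $N=\nu m$, $d=d(N)$ and $t^2=\epsilon/N$. Give all tags the function $g_\theta$, with $\theta\in\{\pm t\}^d$. For small $\epsilon$, (7) implies (8). We have $V^\top Fu=\|\mathbf g_0\|\theta$, so estimating $F$ estimates $\theta$.

The Kullback–Leibler divergence between neighboring vertices is at most
$$m\sum_i\frac{(p_i-p_i')^2}{p_i'(1-p_i')}\le\frac{16Nt^2}{b}=\frac{16\epsilon}{b}.$$
When this is at most $1$, Assouad's lemma [14] shows that any estimator gets a constant fraction of the signs wrong on average. The risk is therefore at least $cb^2dt^2\ge c\epsilon\,\psi(N)$.

**Part (ii).** Let $r=r(N_*)\le2\nu$ and $P=P_r$. Write $S-F=S_1+S_1^\top+D+W$, where $S_1=\frac1m\sum_k\mathbf g_k\xi_k^\top$, and $D,W$ are the diagonal and off-diagonal parts of $\frac1m\sum_k\xi_k\xi_k^\top$. By independence and (4),
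$$\mathrm E\|PS_1P\|_F^2\le\frac r{\nu m},\qquad\mathrm E\|PWP\|_F^2\le\frac{2r^2}{\nu^2m}\le\frac{4r}{\nu m}.$$
Moreover,
$$\mathrm E\|PDP\|_F^2\le\sum_iP_{ii}\,\mathrm ED_{ii}^2\le\frac r{\nu^2}\Big(1+\frac1{m\pi}\Big)\le\frac{2r}{\nu^2}.$$
Together with (3), these bound the risk by $Cr/N_*$.

For $m\le\nu$, parts (iii) and (iv) follow from (i). It remains to show that the risk $\delta^2$ satisfies $\delta\ge c\sqrt d/\nu$, where $d=d(\nu^2)\le2\nu$. In both parts, all tags share one function $g$.

**Part (iii).** We have $\mathrm ES=\mathbf g\mathbf g^\top+\Xi_g$, where
$$\Xi_g=\nu^{-1}\mathrm{diag}\big(g(\mathbf x_i)-\pi g(\mathbf x_i)^2\big),\qquad 0\preceq\Xi_g\preceq I/\nu .$$
Four times the bias at $g_0/2$, minus the bias at $g_0$, equals $\Psi(4\Xi_{g_0/2}-\Xi_{g_0})$. The argument of $\Psi$ here is $\mathrm{diag}(g_0(\mathbf x_i))/\nu\succeq bI/\nu$. The Frobenius norm is monotone on PSD matrices, so positivity gives
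$$\|\Psi(I/\nu)\|_F\le5\delta/b,\qquad\|\Psi(\mathbf g\mathbf g^\top)-\mathbf g\mathbf g^\top\|_F\le C\delta\quad(g\in\mathcal G).\tag{11}$$

We may assume $\delta\le\epsilon\sqrt d/\nu$. Let $E_j=\mathbf g_0v_j^\top+v_j\mathbf g_0^\top$. Apply (11) at $\theta=\pm te_j$, with $t^2=b^3d/(4\nu^2)$, and subtract. This gives $\|\Psi(E_j)-E_j\|_F\le C\delta/t$. Hence $u^\top\Psi(E_j)v_j\ge b/2$ for small $\epsilon$.

Let $M=\Psi(\mathbf g_0\mathbf g_0^\top+I/\nu)$. Both matrices $\mathbf g_0\mathbf g_0^\top+I/\nu\pm E_j/\sqrt\nu$ are PSD, so $-M\preceq\Psi(E_j)/\sqrt\nu\preceq M$. Consequently
$$\frac{b^2}{4\nu}\le(u^\top Mu)(v_j^\top Mv_j).$$
By (11), $\|M-\mathbf g_0\mathbf g_0^\top\|_F\le C\delta$. Thus $u^\top Mu\le C$, and $v_j^\top Mv_j\ge c/\nu$ for every $j$. Since $v_j\perp\mathbf g_0$, summing squares gives $C\delta^2\ge d/\nu^2$.

**Part (iv).** Put $\tau=\epsilon/\nu$, and suppose for contradiction that $\delta\le\epsilon\tau\sqrt d$. For small $\epsilon$ this gives $\delta\le1$.

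Draw $\theta$ from the density $\rho(\theta)\propto\prod_j(1-\theta_j^2/\tau^2)_+^4$, whose support satisfies (8). The variables $\partial_j\rho/\rho$ have second moment $C/\tau^2$. The variables $\partial_j^2\rho/\rho$ are independent and centered, with second moment $C/\tau^4$. Hence
$$\int\|\nabla\rho\|\le C\sqrt d/\tau,\qquad\int|\Delta\rho|\le C\sqrt d/\tau^2.$$

Let $f_\theta(y)$ be the likelihood of one tag column, let $\sigma=\nabla\ln f_\theta$, and let $\bar{\mathrm E}$ average over $\theta$ and $y$. For the function $Q$ of (10), put
$$w=u^\top Qu,\qquad h=V^\top Qu,\qquad q=\mathrm{tr}(V^\top QV).$$
Positivity gives $\|h\|^2\le wq$. By Cauchy–Schwarz,
$$\big(\bar{\mathrm E}\langle h,\sigma\rangle\big)^2\le\bar{\mathrm E}q\cdot\bar{\mathrm E}\big[w\|\sigma\|^2\big].\tag{12}$$
We bound the three expectations in turn.

By (10), $\mathrm E_\theta h$ is within $\delta$ of $\|\mathbf g_0\|\theta$. Integration by parts gives
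$$\bar{\mathrm E}\langle h,\sigma\rangle=\int\rho\,\mathrm{div}\,\mathrm E_\theta h\ge bd-C\delta\sqrt d/\tau\ge bd/2.$$
Also by (10), $\bar{\mathrm E}q\le d\tau^2+\sqrt d\,\delta\le2\epsilon\tau d$.

For the last expectation, note that each factor of $f_\theta$ is affine in $\theta$. By (9),
$$\|\sigma\|^2=\frac{\Delta f_\theta}{f_\theta}+\sum_i\|\nabla p_i\|^2\Big(\frac{y_i}{p_i^2}+\frac{1-y_i}{(1-p_i)^2}\Big)\le\frac{\Delta f_\theta}{f_\theta}+Cd(|y|+\nu).$$
Since $\mathrm E_\theta w$ is within $\delta$ of the constant $\|\mathbf g_0\|^2$,
$$\bar{\mathrm E}\Big[w\frac{\Delta f_\theta}{f_\theta}\Big]=\int\big(\mathrm E_\theta w-\|\mathbf g_0\|^2\big)\Delta\rho\le C\delta\sqrt d/\tau^2\le Cd\nu.$$
To control $w|y|$, let $a=1/(4\nu)$ and compare $g_\theta$ with $(1+a)g_\theta\in\mathcal G$. The likelihood ratio is
$$(1+a)^{|y|}\prod_{i:y_i=0}\Big(1-\frac{ap_i}{1-p_i}\Big)\ge a|y|(1-2a\nu)=\frac{|y|}{8\nu}.$$
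The mean of $w$ is at most $1+\delta\le2$ throughout $\mathcal G$, so $\mathrm E_\theta[w|y|]\le16\nu$. Altogether, $\bar{\mathrm E}[w\|\sigma\|^2]\le Cd\nu$.

Now (12) reads $b^2d^2/4\le C\epsilon^2d^2$, which fails for small $\epsilon$. Hence $\delta>\epsilon^2\sqrt d/\nu$. ∎

## C. Proof of Theorem 2

We show that each $Q_\ell$ is close to an affine function of the noise, so that most of its error averages out.

First, any PSD matrices $G,H$ satisfy
$$\|(G-H)_+-G\|_F^2\le\langle G,H\rangle.\tag{13}$$
Indeed, write $G-H=M_+-M_-$ with orthogonal PSD parts. The left side equals $\langle M_+-G,M_--H\rangle$, and both cross terms are nonpositive.

The linear term in the next lemma is the classical Daleckii–Krein derivative. The lemma bounds the remainder without assuming that $Z$ is small.

**Lemma 1** *Let $X,Z$ be symmetric, with $X$ invertible. Let $U$ solve $|X|U+U|X|=Z$, and put $J=|X|^{1/2}U$. Then*
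$$\|(X+Z)_+-X_+-X_+U-UX_+\|_F\le3\|J\|_4^2.$$

*Proof.* Let $\Pi_\pm$ project onto the positive and negative eigenspaces of $X$, and put $R_\pm=(|X|^{1/2}\pm J^\top)\Pi_\pm$. Since $U$ is symmetric, expanding gives
$$\begin{aligned}
R_+R_+^\top&=X_++X_+U+UX_++J^\top\Pi_+J,\\
R_+R_+^\top-R_-R_-^\top&=X+Z+J^\top(\Pi_+-\Pi_-)J,\\
R_+^\top R_-&=-\Pi_+JJ^\top\Pi_-.
\end{aligned}$$
Each term quadratic in $J$ has Frobenius norm at most $\|J\|_4^2$. Apply (13) to $G=R_+R_+^\top$ and $H=R_-R_-^\top$, for which $\langle G,H\rangle=\|R_+^\top R_-\|_F^2$. The claim follows because $(\cdot)_+$ is 1-Lipschitz. ∎

Put $d=\eta^{-1/(2\beta+1)}\ge1$, $t=d^{-\beta-1}$ and $v=1/(\nu B)$. The hypotheses give
$$\eta=dt^2,\quad v\le d^{-2\beta-3},\quad r\le d^{2+1/\beta},\quad B\ge d^2,\quad\frac r{n^2}\le\frac r{\nu m}\le\eta.\tag{14}$$
Fix a batch with noise-free similarity $F_\ell$, and work on the range of $P=P_r$. Let
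$$Z=P\,\mathrm{off}(S_\ell-F_\ell)P=\sum_kZ_k,$$
a sum of independent centered terms, one per tag. By (5), $\mathrm E(a^\top Za')^2\le Cv$ for unit vectors $a,a'$.

**The deterministic part.** Let $X^0=PF_\ell P-\eta P\Sigma^{-1}P$. Since $\mathrm{tr}(\Sigma^{-1}F_\ell)\le1$, (13) and (3) give $\|X^0_+-F_\ell\|_F^2\le C\eta$.

The compression of $PF_\ell P$ to the complement of the top $i$ kernel eigenvectors has trace at most $\lambda_{i+1}$. By interlacing, the $2i$-th eigenvalue of $PF_\ell P$ is at most $\lambda_{i+1}/i$. Weyl's inequality then bounds the $i$-th largest eigenvalue of $X^0$ by
$$Ci^{-\beta-1}-c\eta i^\beta=t\big[C(i/d)^{-\beta-1}-c(i/d)^\beta\big].$$
So at most $Cd$ eigenvalues lie in $(-t,t)$. Replace each of them by $-t$, and call the result $X$. Then $\|X-X^0\|_F^2\le C\eta$. The eigenvalues $s_i$ of $X$ satisfy
$$|s_i|\ge t,\qquad|s_i|\ge ct(i/d)^\beta,\qquad s_i\le Ci^{-\beta-1}.\tag{15}$$
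Also $\|P\,\mathrm{diag}(F_\ell)P\|_F^2\le r/n^2\le\eta$. Lemma 1 therefore yields
$$\|Q_\ell-F_\ell-\Lambda_\ell\|_F\le C\sqrt\eta+3\|J\|_4^2,\qquad\Lambda_\ell=X_+U+UX_+.\tag{16}$$
The matrix $\Lambda_\ell$ is linear in $Z$, hence centered. From now on we use the eigenbasis of $X$, in which $U_{ij}=Z_{ij}/(|s_i|+|s_j|)$.

**The linear part.** By (15),
$$\mathrm E\|\Lambda_\ell\|_F^2\le Cv\sum_{i:s_i>0}\sum_j\min\Big(1,\frac{s_i}{|s_j|}\Big)^2\le Cv\sum_{i:s_i>0}d\Big(\frac{s_i}t\Big)^{1/\beta}\le Cv\,\eta^{-1/\beta}.\tag{17}$$
The last step uses $dt^{-1/\beta}=\eta^{-1/\beta}$ and $\sum_ii^{-1-1/\beta}<\infty$.

**The remainder.** Write $J=\sum_kJ_k$, following the decomposition of $Z$. For independent centered symmetric matrices $H_k$, expanding the fourth power and using $\mathrm{tr}(GHGH)\le\mathrm{tr}(G^2H^2)$ gives
$$\mathrm E\,\mathrm{tr}\Big(\sum_kH_k\Big)^4\le3\,\mathrm{tr}\Big(\sum_k\mathrm EH_k^2\Big)^2+\sum_k\mathrm E\,\mathrm{tr}H_k^4.$$
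Applied to the symmetric dilations of the $J_k$, this shows that
$$\mathrm E\|J\|_4^4\le C\|\mathrm EJJ^\top\|_F^2+C\|\mathrm EJ^\top J\|_F^2+\sum_k\mathrm E\|J_k\|_F^4.\tag{18}$$

We have $J_{ij}=c_{ij}Z_{ij}$ with $c_{ij}^2\le1/(|s_i|+|s_j|)$. Apply the variance bound on $Z$ to each row and each column. It follows that both $\mathrm EJJ^\top$ and $\mathrm EJ^\top J$ are $\preceq Cv\,\mathrm{diag}(\rho_j)$, where
$$\rho_j=\sum_i\frac1{|s_i|+|s_j|}\le\frac{Cd}t\max(1,j/d)^{1-\beta}.$$
Since $\beta\ge2$, the first two terms of (18) are at most $Cv^2d^3/t^2\le C\eta$.

For the last term, $\|J_k\|_F^2\le\|Z_k\|_F^2/t$, and
$$BZ_k=P\big(\mathbf g\xi^\top+\xi\mathbf g^\top+\xi\xi^\top\big)P-P\,\mathrm{diag}(\mathbf z\mathbf z^\top-\mathbf g\mathbf g^\top)P.$$
By **A2** and (6), $\mathrm E\|P\xi\|^8\le C(r/\nu)^4$. The diagonal term has Frobenius norm at most $\mu r(|y|/\nu^2+1/n)$, and $\mathrm E|y|^4\le C\nu^4$. Therefore
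$$\sum_k\mathrm E\|J_k\|_F^4\le\frac C{t^2B^3}\Big(\frac{r^2}{\nu^2}+\frac{r^4}{\nu^4}\Big)\le\frac{Cv^2r^2}{t^2B}+\frac{Cv^3r^4}{t^2}.$$
By (14) and $\beta\ge2$, both $r^2/B$ and $vr^4$ are at most $d^3$. So this term is also at most $Cv^2d^3/t^2\le C\eta$.

**Averaging.** The $\Lambda_\ell$ are independent and centered. By (16)–(18), the risk is at most
$$C\eta+C\eta^{-1/\beta}\frac vL=C\eta+\frac{C\eta^{-1/\beta}}{\nu m}\le C\eta.\qquad∎$$

## D. Proof of Theorem 3

If $B$ is bounded then so is $m$, and Theorem 1(i) suffices. We may therefore assume that $d=\lfloor B^{1/(2\beta+3)}\rfloor$ exceeds a large constant. Then $\ln m\le d+1$, and $d<n$ because $d^7\le m\le n^2$.

Put $\tau^2=\epsilon d^{-\beta-1}$, and suppose for contradiction that $\delta\le\epsilon\tau^2\sqrt d$. For the function $Q$ of (10), let $\widetilde Q=V^\top QV$ and $w=\mathrm{tr}\,\widetilde Q$.

**A family of tag distributions.** For a $d\times d$ matrix $\Theta$ with $\|\Theta\|\le4$, give tag $k$ of the batch the function $g_{\theta_k}$, where
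$$\theta_k=\tau(I+\Theta)\omega_k$$
and the $\omega_k$ are independent and uniform on $[-1,1]^d$. Since $\|\theta_k\|^2\le25d\tau^2$, condition (8) holds for small $\epsilon$.

Let $M(\Theta)$ be the mean of $\widetilde Q$ over the $\omega_k$ and the assignments. It is a polynomial in $\Theta$. By (10),
$$\big\|M(\Theta)-\tfrac13\tau^2(I+\Theta)(I+\Theta)^\top\big\|_F\le\delta.\tag{19}$$

**Small bias forces a large divergence.** Let $\Theta$ have independent $N(0,1/d)$ entries, and put $\chi=\min\{1,(4-\|\Theta\|)_+\}$. For large $d$, with probability at least $1/2$, both $\|\Theta\|\le3$ and $\|\Theta+\Theta^\top\|_F^2\ge d$ hold [15]. Terms odd in $\Theta$ have mean zero, so (19) gives
$$\mathrm E[\chi\langle\Theta,M\rangle]\ge\frac{\tau^2}6\mathrm E\big[\chi\|\Theta+\Theta^\top\|_F^2\big]-\delta\sqrt d\ge\frac{\tau^2d}{24}.$$
By Gaussian integration by parts, the left side equals
$$\frac1d\,\mathrm E\big[\chi\,\mathrm{div}M+\langle\nabla\chi,M\rangle\big],\qquad\mathrm{div}M=\sum_{j,l}\frac{\partial M_{jl}}{\partial\Theta_{jl}}.$$
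Here $\|\nabla\chi\|_F\le1$, and $\|M\|_F\le C\tau^2\sqrt d$ on the support of $\chi$. So some $\Theta$ with $\|\Theta\|<4$ satisfies
$$\mathrm{div}M(\Theta)\ge c\tau^2d^2.\tag{20}$$
Fix this $\Theta$.

**Positivity bounds the divergence.** Let $f$ be the likelihood of the batch given $\theta_1,\dots,\theta_B$. Its factors are affine, so
$$X_k:=\frac{\nabla^2_{\theta_k}f}{f}=\sum_{i\ne i'}a_{ik}a_{i'k}^\top,\qquad a_{ik}=\frac{y_{i,k}-p_{ik}}{p_{ik}(1-p_{ik})}\,\pi\sqrt n\,V^\top e_i .$$
A uniform variable $\omega$ on $[-1,1]$ satisfies Stein's identity $\mathrm E[\omega\varphi(\omega)]=\mathrm E[\frac12(1-\omega^2)\varphi'(\omega)]$. Differentiate $M_{jl}$ in $\Theta_{jl}$ and apply this identity to each $\omega_{kl}$. With $H_k=\mathrm{diag}\big(\frac12(1-\omega_{kl}^2)\big)_l$, the result is
$$\mathrm{div}M=\tau^2\,\mathrm E\langle\widetilde Q,X\rangle,\qquad X=\sum_kX_k(I+\Theta)H_k.$$
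Because $\widetilde Q\succeq0$, we have $\langle\widetilde Q,X\rangle\le w\|X\|$. Hölder's inequality and (20) give
$$cd^2\le\|w\|_{L^{d/(d-1)}}\big(\mathrm E\|X\|^d\big)^{1/d}.\tag{21}$$

**The first factor.** Given the $\theta_k$, (10) shows that $w\ge0$ has mean at most $25d\tau^2+\sqrt d\,\delta\le Cd\tau^2$. Its variance is at most $dL\delta^2\le m(d\tau^2)^2$. Interpolating between $L^1$ and $L^2$, and using $\ln m\le d+1$, we get
$$\|w\|_{L^{d/(d-1)}}\le\|w\|_{L^1}^{1-2/d}\|w\|_{L^2}^{2/d}\le Cd\tau^2m^{1/d}\le Cd\tau^2.$$

**The second factor.** Condition on the $\omega_k$. The $X_k$ are then independent and centered. The coefficient of $V^\top e_i$ in $a_{ik}$ has variance at most $C\nu$. So the calculation in (4) gives $\mathrm E(a^\top X_ka')^2\le C\nu^2\le C$ for unit vectors $a,a'$.

By (9), $\|a_{ik}\|\le C\sqrt d\,(y_{i,k}+\pi)$, so $\|X_k\|\le Cd(|y_k|+\nu)^2$. Since $\nu\le\nu_0$, (6) bounds the $L^{2d}$ norm of $|y_k|$ by $Cd$. Hence $(\mathrm E\|X_k\|^d)^{1/d}\le Cd^3$. Applying (6) with $q=d$ gives
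$$\|a^\top Xa'\|_{L^d}\le C\sqrt{dB}+Cd^4B^{1/d}\le Cd^{\beta+2},$$
where we used $B\le(d+1)^{2\beta+3}$ and $\beta\ge2$.

The unit sphere has a $1/4$-net with at most $9^d$ points, and $\|X\|$ is at most twice the maximum of $a^\top Xa'$ over pairs from the net [15]. Therefore $(\mathrm E\|X\|^d)^{1/d}\le Cd^{\beta+2}$.

Now (21) reads $cd^2\le Cd\tau^2d^{\beta+2}=C\epsilon d^2$, which fails for small $\epsilon$. Hence
$$\delta^2>\epsilon^2\tau^4d=\epsilon^4d^{-2\beta-1}\ge\epsilon^4B^{-\gamma'}.\qquad∎$$
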